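# Robust Combinatorial Optimization in One Sweep: Matroids, 0-1 Flows and Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertsimas and Sim solve a 0-1 problem on $n$ variables under budgeted cost uncertainty by solving $n+1$ nominal problems. Later work has roughly halved this number. We show that for every feasible set, optimal solutions of all these problems lie on a single path of at most $n$ edges of its convex hull, and we traverse such a path efficiently for several classes of problems. When the feasible solutions are the bases of a matroid, one run of a nominal algorithm replaces the $n+1$ runs. In particular, robust spanning tree and robust selection are solved for all budgets in $O(n\log n)$ time instead of quadratic time. This is optimal for algebraic computation trees, even for a single budget. We obtain the same time bound for problems definable in monadic second-order logic on graphs of bounded treewidth. For 0-1 flows, including assignment, and for common bases of two matroids, we solve the robust problem within the time bound of $O(n)$ shortest path computations. The algorithms are exact and deterministic. They use the structure of the feasible set, and do not reduce the number of calls to an arbitrary black-box solver.

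## 1 Introduction

Protecting a combinatorial problem against uncertain costs often makes it NP-hard, even with two scenarios (Kouvelis and Yu [19]). The budgeted model of Bertsimas and Sim [5] is the best known exception. In this model at most $\Gamma$ of the $n$ cost coefficients rise above their nominal values. Their main theorem ([5], Theorem 3) reduces the robust problem to $n+1$ nominal problems, one for each value of a threshold.

Most subsequent work has tried to discard thresholds. Álvarez-Miranda et al. [2] need $n-\Gamma+2$ nominal problems, and Lee and Kwon [20] need $\lceil (n-\Gamma)/2\rceil+1$, which is the best general bound that we know. Hansknecht et al. [17] and Büsing et al. [9] prune thresholds by bounding, with large gains in practice. Elbassioni [11] uses fewer calls when an approximate solution suffices. In the worst case, the exact methods still solve a linear number of nominal problems, and so they take at least quadratic time.

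Faster methods are known in special cases. For $\Gamma=1$, the robust spanning tree problem is the max+sum problem, which Punnen and Nair [21] solve in near-linear time. Shao [23, 24] sweeps the thresholds of robust multiple-choice knapsack problems, and evaluates the best item of each group at all thresholds in near-linear time. This covers feasible sets that choose one item from each group. We know of no subquadratic exact algorithm for robust spanning trees with a general budget.

Our aim is to remove the factor $n$ by sharing work among the nominal problems. We prove the following.

**(a)** For every $X\subseteq\{0,1\}^n$, one nominal optimum followed by at most $n$ pivots along edges of $\operatorname{conv}X$ yields a robust optimum for every budget.

**(b)** For matroid bases, all these pivots can be read off from one run of a nominal algorithm. The resulting $O(n\log n)$ bound for spanning trees and selection is optimal in the algebraic computation tree model.

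**(c)** For 0-1 flows and for common bases of two matroids, each of the $n+1$ nominal problems costs, after amortization, no more than the standard bound for one shortest path computation.

**(d)** For dynamic programs over graphs of bounded treewidth, the factor $n$ drops to $O(\log n)$.

Table 1 gives the bounds. Here $\nu$ is the number of nodes, $r$ is the rank, and a test is a call to an independence oracle.

| Feasible set | Separate solves, as in [5, 20] | This paper, all budgets |
|---|---|---|
| Spanning trees, selection | at least order $n^2$ | $\Theta(n\log n)$ |
| Matroid bases | $O(n^2)$ tests | $n\lceil\log_2(r+2)\rceil$ tests |
| Bounded treewidth | $O(n^2)$ | $\Theta(n\log n)$ |
| Assignment | $O(n\nu(n+\nu\log\nu))$ | $O(n(n+\nu\log\nu))$ |
| 0-1 flows | $O(n^2(n+\nu\log\nu))$ | $O(n(n+\nu\log\nu))$ |
| Common bases | $O(n^2r^2)$ tests | $O(n^2r)$ tests |

Table 1: Worst-case bounds. In the last three rows, the middle column uses the classical strongly polynomial nominal algorithms. Section 4 comments on algorithms for integer data.

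Our methods draw on classical parametric optimization. The swaps of Section 3 are related to the swap sequences of Gabow and Tarjan [15]. Section 4 adapts the parametric shortest path method of Karp and Orlin [18] and Young et al. [26], which Gassner and Klinz [16] applied to assignment problems with a linear parameter. Section 5 follows the use of tree decompositions for parametric problems by Fernández-Baca and Slutzki [12].

**Structure of the paper.** Section 2 bounds the number of pivots for an arbitrary feasible set. Section 3 treats matroids and proves the lower bound. Section 4 treats flows and matroid intersection, and Section 5 treats dynamic programming. Section 6 lists the cases that remain open.

## 2 Parametric Formulation of the Robust Problem

Let $N=\{1,\dots,n\}$, $\emptyset\ne X\subseteq\{0,1\}^n$, $c\in\mathbb R^n$ and $d\in\mathbb R^n_+$. For $\Gamma\in\{0,\dots,n\}$ the robust problem is

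$$Z^*(\Gamma)=\min_{x\in X}\Big(c'x+\max_{S\subseteq N,\ |S|\le\Gamma}\ \sum_{j\in S}d_jx_j\Big).\tag{1}$$

For $\theta\ge0$ define

$$w_j(\theta)=c_j+(d_j-\theta)^+,\qquad h(\theta)=\min_{x\in X}w(\theta)'x,$$

and let $\Theta=\{0,d_1,\dots,d_n\}$. A minimizer in the definition of $h(\theta)$ is called *optimal at $\theta$*. Theorem 3 of [5] states that

$$Z^*(\Gamma)=\min_{\theta\in\Theta}\big(\Gamma\theta+h(\theta)\big).\tag{2}$$

If $\theta_\Gamma$ attains this minimum, then every $x$ that is optimal at $\theta_\Gamma$ solves (1). Indeed, the robust cost of $x$ is at most $\Gamma\theta+w(\theta)'x$ for every $\theta\ge 0$.

Given the values of $h$ on $\Theta$, we obtain $Z^*(\Gamma)$ and $\theta_\Gamma$ for all $\Gamma$ in $O(n\log n)$ time, by scanning the lower convex hull of the points $(\theta,h(\theta))$. One further nominal solve gives an optimal solution for any prescribed budget. We therefore say that Problem (1) is *solved for all budgets* once $h$ has been computed on $\Theta$.

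Running times count arithmetic operations and comparisons. *Slope* always means the right derivative in $\theta$. A *pivot at $\tau$* replaces $x\in X$ by a solution $y\in X$ that has the same cost at $\tau$ and a smaller slope there. The *gain* of the pivot is the difference of the two slopes, a positive integer.

**Theorem 1** *Let $X\subseteq\{0,1\}^n$ be nonempty.*

**(a)** *For every function $a:X\to\mathbb R$, the function $\theta\mapsto\min_{x\in X}(a(x)+w(\theta)'x)$ is piecewise linear with at most $2n$ breakpoints.*

**(b)** *In any sequence of pivots made at nondecreasing values of $\theta$, the gains sum to at most $n$.*

**(c)** *Every solution that is optimal at $0$ is the start of a path of at most $n$ edges of $\operatorname{conv}X$ that contains an optimal solution at every $\theta\ge0$. The path therefore contains a solution of (1) for every $\Gamma$.*

**Proof:** We count the variables that a solution does not use. Let

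$$D(\theta)=\sum_{j\in N}(d_j-\theta)^+,\qquad \kappa(x,\theta)=|\{j: x_j=0,\ d_j>\theta\}|.$$

Then

$$w(\theta)'x-D(\theta)=c'x-\sum_{j:\,x_j=0}(d_j-\theta)^+.\tag{3}$$

The right-hand side is concave in $\theta$, and its slope is $\kappa(x,\theta)\in\{0,\dots,n\}$.

(a) By (3), the function in question minus $D$ is a minimum of finitely many concave piecewise linear functions with slopes in $\{0,\dots,n\}$. It is thus concave with such slopes, and has at most $n$ breakpoints. The function $D$ adds at most $n$ more.

(b) The quantity $\kappa(x,\theta)$ lies between $0$ and $n$, and does not increase with $\theta$. By (3), a pivot lowers it by exactly the gain.

(c) Suppose that $x$ is optimal at $\theta_0$ but not at all larger values. Let $\tau$ be the infimum of the values above $\theta_0$ at which $x$ is not optimal. Then $x$ is optimal on $[\theta_0,\tau]$. A nonoptimal vertex has a strictly better neighbor. Hence some fixed neighbor $y$ is strictly better than $x$ along a sequence of values decreasing to $\tau$. By continuity and piecewise linearity, $y$ is optimal at $\tau$ and has a smaller slope there. We pivot to $y$ and repeat with $\theta_0=\tau$. By (b), the process stops after at most $n$ pivots. ■

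**Remark:** Integer slopes are a familiar way to bound parametric paths; see [18] and, for 0-1 polytopes, Black et al. [6]. Here the costs are not linear in $\theta$, and $h$ is in general neither convex nor concave. Eq. (3) is what allows one count to run across all the thresholds.

## 3 Robust Matroid Optimization

In this section $X$ is the set of bases of a matroid of rank $r$ on $N$. The *greedy base* for a total order consists of the elements that are not spanned by their predecessors. It has minimum weight whenever the weights are nondecreasing along the order. Its intersection with any initial segment spans that segment.

### 3.1 An Algorithm with One Nominal Solve

Let $u_j=c_j+d_j$, so that $w_j(\theta)=\max(c_j,u_j-\theta)$. Number the elements so that $u_1\le\dots\le u_n$. Write $i\prec j$ if $(c_i,i)$ is lexicographically smaller than $(c_j,j)$.

A standard algorithm for the nominal problem inserts the elements one at a time, and deletes the most expensive element whenever a circuit appears. We run it for the *nominal* costs $c$, inserting the elements in the order of their *worst-case* costs $u$, and we record the exchanges.

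**Algorithm A**

1. Set $I_0=\emptyset$.
2. For $j=1,\dots,n$:
   - If $I_{j-1}+j$ is independent, set $I_j=I_{j-1}+j$. Start a new chain with $j$, and set $a_j=0$ and $b_j=\infty$.
   - Otherwise, let $i$ be the $\prec$-largest element of the unique circuit in $I_{j-1}+j$, and set $I_j=I_{j-1}+j-i$. If $i\ne j$, append $j$ to the chain of $i$, and set $b_i=a_j=u_j-c_i$ and $b_j=\infty$.
3. Let $B(\theta)$ be the set of chain elements $j$ with $a_j\le\theta<b_j$.

**Theorem 2** *For every $\theta\ge0$, the set $B(\theta)$ is a base of minimum $w(\theta)$-weight. Consequently, one run of Algorithm A and $O(n\log n)$ further operations solve Problem (1) for all budgets, and $B(\theta_\Gamma)$ is an optimal solution for the budget $\Gamma$.*

**Proof:** First, $I_k$ is the $\prec$-greedy base of $\{1,\dots,k\}$. Every element discarded in the first $k$ iterations is spanned by $\prec$-smaller elements of $\{1,\dots,k\}$. So the greedy base is contained in $I_k$, and equality follows because $I_k$ is independent. The elements of $I_n$ are the last elements of the chains, so there are $r$ chains.

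Suppose that $j$ replaces $i\ne j$. Then $i<j$ and $j\prec i$, so $u_i\le u_j$ and $c_j<c_i$. Hence

$$d_i\le u_j-c_i<d_j.$$

It follows that $a_j\le d_j\le b_j$ for every chain element. The intervals $[a_j,b_j)$ along a chain therefore partition $[0,\infty)$, and $|B(\theta)|=r$.

Fix $\theta$, and order the elements by the lexicographic keys

$$K_j=\max\{(c_j,1,j),\ (u_j-\theta,0,j)\}.$$

The first coordinate of $K_j$ is $w_j(\theta)$. Let $j\in B(\theta)$ and $P=\{i:K_i<K_j\}$. We show that $P$ does not span $j$.

*Case 1: $\theta<d_j$.* Here $K_j=(u_j-\theta,0,j)$, so every $i\in P$ satisfies $i<j$ and $c_i<u_j-\theta$. The elements with these two properties form a $\prec$-initial segment of $\{1,\dots,j-1\}$. They are therefore spanned by

$$J=\{i\in I_{j-1}:c_i<u_j-\theta\}.$$

If $P$ spanned $j$, then $I_{j-1}+j$ would contain a circuit inside $J+j$. Since $j$ is a chain element, it would have replaced some $i\in J$. This gives $a_j=u_j-c_i>\theta$, which contradicts $j\in B(\theta)$.

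*Case 2: $\theta\ge d_j$.* Here $K_j=(c_j,1,j)$, so every $i\in P$ satisfies $i\prec j$ and $u_i\le c_j+\theta$. Let $k$ be the last index with $u_k\le c_j+\theta$. Then $k\ge j$ and $P\subseteq\{1,\dots,k\}$. If some $l\le k$ had replaced $j$, we would have $b_j=u_l-c_j\le\theta$, which contradicts $j\in B(\theta)$. Thus $j\in I_k$. Since $I_k$ is the $\prec$-greedy base of $\{1,\dots,k\}$, the set $P$ does not span $j$.

Hence $B(\theta)$ is contained in the greedy base for the keys $K$. Having $r$ elements, it equals that base.

Finally, $h$ is the sum of at most $n$ functions, each equal to some $w_j$ on $[a_j,b_j)$ and to zero elsewhere. We sort the numbers $a_j,b_j,d_j$ and sweep them, updating the slope and intercept of the sum. This computes $h$ on $\Theta$ in $O(n\log n)$ time. ■

**Corollary 1** *Problem (1) can be solved for all budgets*

**(a)** *in $O(n\log n)$ time for the spanning trees of a connected graph with $n$ edges;*

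**(b)** *in $O(n\log n)$ time for the selection of $r$ out of $n$ items;*

**(c)** *with at most $n\lceil\log_2(r+2)\rceil$ independence tests for any matroid of rank $r$.*

**Proof:** (a) Dynamic trees [25] support links, cuts, connectivity queries and path maxima in $O(\log n)$ time each. An iteration uses a constant number of these operations.

(b) Keep $I_j$ in a heap.

(c) Sort $I_{j-1}+j$ by $\prec$. If it is dependent, its shortest dependent prefix ends in the required element $i$. There are at most $r+2$ possible outcomes, including independence, and binary search distinguishes them. ■

**Remark:** Replace each element $j$ by two elements in series, with costs $c_j$ and $u_j-\theta$. A minimum base always pays the smaller of the two costs, and also pays $w_j(\theta)$ if it uses $j$. This turns the nominal problems into a two-color parametric problem of the type studied by Gabow and Tarjan [15], and offers another route to a near-linear bound for spanning trees. We have not seen this connection made before.

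### 3.2 A Matching Lower Bound

**Theorem 3** *Every algebraic computation tree that computes $Z^*(1)$ has depth $\Omega(n\log n)$ for each of the following problems: selecting two out of $n$ items, and spanning trees or $s$–$t$ paths in a suitable simple series-parallel graph with at most $n$ edges.*

**Proof:** We use the theorem of Ben-Or [4]: deciding membership in a subset of $\mathbb R^m$ with $M$ connected components requires depth $\Omega(\log M-m)$.

To a number $\alpha\in(0,1)$ associate an item with cost $1-\alpha$ and deviation $2\alpha$. For $\Gamma=1$, the pair of items $\alpha,\beta$ has robust cost

$$2-\alpha-\beta+2\max(\alpha,\beta)=2+|\alpha-\beta|.$$

For selection, $Z^*(1)>2$ thus holds exactly when the $n$ numbers are distinct. The set of such inputs has $n!$ components.

For the graph problems, let $k=\lfloor n/4\rfloor$. Join $s$ to a node $v$ by $k$ internally disjoint paths of length two, and join $v$ to $t$ in the same way. On each path, one edge has zero cost and zero deviation, and the other is an item. Call the items of the two groups $\alpha_1,\dots,\alpha_k$ and $\beta_1,\dots,\beta_k$.

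Every $s$–$t$ path and every spanning tree contains an item of each group. Conversely, any such pair can be completed by zero edges. As all data are nonnegative,

$$Z^*(1)=2+\min_{i,j}|\alpha_i-\beta_j|.$$

Where $Z^*(1)>2$, the signs of the differences $\alpha_i-\beta_j$ are locally constant. At least $k!$ sign patterns occur, so this set has at least $k!$ components. ■

## 4 Robust Network Flows and Matroid Intersection

For the problems of this section, each $x\in X$ has a digraph $D_x$ on a fixed node set $V$. Its arc lengths $\ell_e$ are integer linear forms in $w$, and $x$ is optimal if and only if $D_x$ has no negative cycle. We add a root $\rho$, with an arc of length zero to every node.

### 4.1 The Parametric Sweep

We maintain $\theta$, a solution $x$, and a spanning arborescence $T$ of $D_x$ rooted at $\rho$. Let $\pi_v$ be the length of the tree path to $v$. The *reduced length* of $e=(a,b)$ is $\ell_e+\pi_a-\pi_b$. Our invariant is that all reduced lengths are nonnegative at the current $\theta$. It implies that $x$ is optimal at $\theta$, and that the $\pi_v$ are the distances from $\rho$.

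Up to the next element of $\Theta$, all these quantities are affine in $\theta$. If the reduced length of $e$ has negative slope, the *key* of $e$ is the zero of this affine function. Otherwise the key is $\infty$.

**Algorithm B**

1. Set $\theta=0$. Compute an optimal $x$ and a shortest path tree $T$, and record $h(0)$.
2. Stop if $\theta=\max\Theta$. Otherwise let $\theta^+$ be the least element of $\Theta$ above $\theta$, and let $e=(a,b)$ be an arc of least key.
3. If the key of $e$ is at least $\theta^+$, set $\theta=\theta^+$ and record $h(\theta)=w(\theta)'x$ (*threshold step*). Go to Step 2.
4. Otherwise set $\theta$ to the key of $e$. Let $S$ be the set of nodes in the subtree of $b$.
   - If $a\notin S$, make $e$ the parent arc of $b$ (*tree step*). We say that the nodes of $S$ *move*.
   - If $a\in S$, then $e$ closes a cycle $C$ with the tree path from $b$ to $a$. This cycle has length zero and slope $-\sigma<0$. Exchange $x$ along $C$ and repair $T$, as described below for each problem (*cycle step*).

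   Go to Step 2.

**Lemma 1** *Suppose that every cycle step is a pivot of gain $\sigma$ that preserves the invariant. Then the invariant always holds, and:*

**(a)** *There are at most $n$ threshold steps and at most $n$ cycle steps. Each takes time linear in the size of $D_x$, once the new graph and tree are known.*

**(b)** *A tree step lowers the slope of $\pi_v$ by at least one for $v\in S$, and changes no other $\pi_v$. It takes amortized time $O(\sum_{v\in S}(\deg v+\log|V|))$.*

**Proof:** We never increase $\theta$ beyond a key, so reduced lengths stay nonnegative. A tree step adds the reduced length of $e$ to $\pi_v$ for each $v\in S$. This function has value zero at the current $\theta$ and a negative integer slope. This proves the invariant and the first claim of (b). The number of cycle steps is bounded by Theorem 1(b).

As in [26], we store the nodes in a Fibonacci heap [14], each with the least key of its entering arcs. After a threshold step or a cycle step we rebuild the heap. After a tree step we delete the nodes of $S$, rescan their arcs and reinsert them. An arc entering a node outside $S$ is affected only if its tail is in $S$. Its reduced length then keeps its value and acquires a smaller slope, so its key cannot increase. Each such arc costs one decrease-key operation, which takes constant amortized time. ■

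It remains to bound the number of times that a node moves.

### 4.2 Robust 0-1 Flows

Consider a directed network with $\nu$ nodes and $n$ arcs, without loops or isolated nodes. Let $X$ be the set of 0-1 flows that meet given supplies and demands. Assignment, bipartite $b$-matching and minimum cost arc-disjoint path problems are formulated in this way.

The graph $D_x$ is the residual network. It contains arc $j$ with length $w_j$ if $x_j=0$, and its reverse with length $-w_j$ if $x_j=1$.

**Theorem 4** *For 0-1 flows, Problem (1) can be solved for all budgets in $O(n(n+\nu\log\nu))$ time.*

**Proof:** Step 1 fits in this bound, using $O(n)$ successive shortest path augmentations [1] and one Bellman–Ford computation.

In a cycle step we send one unit of flow around $C$. This adds $\ell(C)$ to the cost, so it is a pivot of gain $\sigma$. It reverses all the arcs of $C$. Let $b=v_0,v_1,\dots,v_k=a$ be the tree path. We replace it in $T$ by the path $v_0,v_k,v_{k-1},\dots,v_1$ of reversed arcs.

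For $i\ge1$, the new tree path to $v_i$ has length $\pi_{v_i}-\ell(C)$. Thus every $\pi_v$ either is unchanged or decreases by the function $\ell(C)$. Its current value is unchanged, and its slope rises by at most $\sigma$. The reversed arcs have reduced length zero, so the invariant is preserved and Lemma 1 applies.

Fix a node $v$. The slope of $\pi_v$ always lies in $[-\nu,\nu]$. By Theorem 1(b), cycle steps raise it by at most $n$ in total. Threshold steps also raise it by at most $n$ in total, because each $w_j$ changes slope at most once, by one, and occurs at most once on a tree path. Each move lowers the slope by at least one. Hence $v$ moves at most $2n+2\nu=O(n)$ times.

By Lemma 1, tree steps take $O(n\sum_v(\deg v+\log\nu))$ time in total, and the other steps take $O(n^2)$ time. ■

**Remark:** The bound equals that of a single nominal solve by successive shortest paths. For assignment, it saves a factor $\nu$ over repeated use of the Hungarian method. When $n\ge\nu\log\nu$ it is $O(n^2)$, the time needed just to write down $n+1$ cost vectors. For polynomially bounded integer data, combining (2) with the algorithm of Chen et al. [10] already gives $n^{2+o(1)}$, so the saving there is only subpolynomial.

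### 4.3 Robust Matroid Intersection

Let $X$ be the set of common bases of two matroids $M_1,M_2$ of rank $r\ge1$ on $N$. The graph $D_B$ has node set $N$. For $i\in B$ and $j\notin B$, it contains

- the arc $(j,i)$ of length $0$, if $B-i+j$ is a base of $M_1$;
- the arc $(i,j)$ of length $w_j-w_i$, if $B-i+j$ is a base of $M_2$.

Call $\pi\in\mathbb R^N$ *feasible for $B$* if these arcs have nonnegative reduced lengths. Equivalently, $B$ is a minimum $\pi$-weight base of $M_1$ and a minimum $(w-\pi)$-weight base of $M_2$. We use two known facts (Frank [13]; Schrijver [22], Section 41.3).

**(F1)** A common base $B$ is optimal if and only if some $\pi$ is feasible for $B$.

**(F2)** If $C$ is a negative cycle of $D_B$, and no negative cycle has its node set strictly inside $V(C)$, then $B\triangle V(C)$ is a common base.

If $\pi$ is feasible for $B$ and $B'$ is also optimal, then $\pi$ is feasible for $B'$. Indeed, the inequalities $\pi(B)\le\pi(B')$ and $(w-\pi)(B)\le(w-\pi)(B')$ sum to an equality, so both are tight.

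**Theorem 5** *For common bases of two matroids of rank $r$, Problem (1) can be solved for all budgets with $O(n^2r)$ independence tests and $O(n^2(r+\log n))$ further operations.*

**Proof:** *Perturbation.* Let $q_j=(8n^3+1)^j$, and replace $c$ by $c+\epsilon q$ for a sufficiently small $\epsilon>0$. The algorithm treats $\epsilon$ symbolically. It stores numbers $\alpha+\beta\epsilon$ as pairs, compares them lexicographically, and records the first component of $h$. The second components have $O(n\log n)$ bits.

Call an integer vector *small* if its entries are at most $2n$ in absolute value. We claim:

**(G)** For every $\theta\ge0$, if $y$ and $z\ne0$ are small and orthogonal to $w(\theta)$, then $y$ is a multiple of $z$.

Write $w(\theta)=\bar w+\epsilon q-\theta s$, where $s_j=1$ if $d_j>\theta$ and $s_j=0$ otherwise. The vector $\bar w$ takes finitely many values. Every nonzero integer vector $g$ with entries at most $8n^3$ in absolute value has $g'q\ne0$. Hence, for small $\epsilon$, no such $g$ is orthogonal to both $s$ and $w(\theta)$. Taking $g=z$ shows that $z's\ne0$. Taking $g=(y's)z-(z's)y$ shows that this vector vanishes. This proves (G).

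*Cycle steps.* The length of a simple path or cycle in $D_B$ has the form $y'w$ with $y\in\{-1,0,1\}^n$. For a cycle, the support of $y$ is its node set. Let $\ell(C)=z'w$.

By (G) and the invariant, every cycle whose node set lies strictly inside $V(C)$ has positive length at $\theta$. Slightly to the right of $\theta$ these cycles remain positive, while $C$ is negative. By (F2), $B'=B\triangle V(C)$ is a common base. Its cost exceeds that of $B$ by $z'w$, so replacing $B$ by $B'$ is a pivot of gain $\sigma$.

The distances from $\rho$ form the coordinatewise largest feasible vector $\pi\le0$. Since $B$ and $B'$ are both optimal at $\theta$, they have the same feasible vectors, and hence the same distances. We build $D_{B'}$ with $O(nr)$ tests, and obtain the new tree by a search along the arcs of reduced length zero. The invariant is preserved, so Lemma 1 applies.

*Counting moves.* In a cycle step, the old and new linear forms for $\pi_v$ agree in value at $\theta$. Their difference has entries at most $2$ in absolute value. By (G), it equals $\lambda z$ with $|\lambda|\le2$. So the slope of $\pi_v$ rises by at most $2\sigma$. This slope lies in $[-r,r]$, and threshold steps raise it by at most $n$ in total. As in Theorem 4, each node moves at most $3n+2r$ times.

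Nodes of the current base can have large degree, so we count their moves separately. Let $\Pi=\sum_{v\in B}\pi_v$. A cycle step preserves the value of $\Pi$, since $B$ and $B'$ are both minimum $\pi$-weight bases of $M_1$. The old and new linear forms for $\Pi$ differ by a vector with entries at most $2r$ in absolute value. By (G), the slope of $\Pi$ rises by at most $2r\sigma$.

This slope lies in $[-r^2,r^2]$, and threshold steps raise it by at most $nr$ in total. Each move of a node of $B$ lowers it by at least one. Hence there are at most $3nr+2r^2$ such moves.

*Running time.* Nodes outside $B$ have degree $O(r)$ and make $O(n^2)$ moves in total. Nodes in $B$ have degree $O(n)$ and make $O(nr)$ moves in total. Tree steps therefore take $O(n^2(r+\log n))$ time. Each of the $O(n)$ other steps takes $O(nr)$ operations and tests.

For Step 1, a nominal optimum can be found with $O(nr^2)$ tests and $O(nr(r+\log n))$ operations [8]. Simple paths have $O(r)$ arcs, so the Bellman–Ford algorithm finds the first tree in $O(nr^2)$ time. ■

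**Remark:** This saves a factor $r$ in tests over repeated use of [8]. The bound does not depend on the size of the costs. We do not claim that it improves on repeated use of scaling or cutting plane algorithms when the data are small integers.

## 5 Robust Dynamic Programming

We model a dynamic program as a sequence of gates. Each gate is a cost $w_j$, a constant, or the minimum or sum of two earlier gates. The last gate computes $\min_{x\in X}w'x$. Let $N_g$ be the set of indices of the costs from which gate $g$ is built. The program is *decomposable* if the two arguments of every sum have disjoint index sets.

**Theorem 6**

**(a)** *Given a decomposable program for $X$, Problem (1) can be solved for all budgets in time $O\big(n\log n+\sum_g(1+|N_g|)\big)$.*

**(b)** *Fix an integer $k$ and a formula of monadic second-order logic. Let $X$ be the nonempty family of vertex sets or edge sets that the formula defines in a simple graph of treewidth at most $k$, with $n$ vertices and edges in total. Then Problem (1) can be solved for all budgets in $O(n\log n)$ time.*

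**Proof:** (a) By induction, gate $g$ computes a minimum of expressions $a(x)+w'x$ over a subset of $\{0,1\}^{N_g}$. Decomposability ensures that no coefficient exceeds one. By Theorem 1(a), the value of $g$ at $w(\theta)$ is a piecewise linear function with at most $2|N_g|$ breakpoints.

We store this function as a sorted list of pieces. We form a sum or a minimum by merging two lists, inserting crossing points, and joining collinear pieces. This takes $O(1+|N_g|)$ time. The last gate yields $h$.

(b) A rooted binary tree decomposition of width at most $3k+2$, with $O(n)$ nodes and depth $O(\log n)$, can be found in linear time [7]. Assign each vertex and edge to the highest node whose bag contains it.

The standard dynamic program for the formula [3] has a bounded number of states at each node. The value of a feasible state is a minimum of boundedly many sums. Each sum consists of one state value from each child, and the costs of some items assigned to the node.

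This program is decomposable and has $O(1)$ gates per node. Each gate uses only items assigned within the subtree of its node. An item therefore belongs to $O(\log n)$ of the sets $N_g$, and (a) applies. ■

Part (b) covers shortest paths, perfect matchings, Steiner trees, traveling salesman tours and vertex covers on graphs of bounded treewidth. By Theorem 3, its bound is optimal for algebraic computation trees, already for shortest paths and $k=2$.

## 6 Conclusions

The $n+1$ nominal problems of Bertsimas and Sim can be followed with at most $n$ pivots, and for many feasible sets they need not be solved separately. For spanning trees, selection and shortest paths on graphs of bounded treewidth, this determines the complexity of the robust problem in the algebraic model as $\Theta(n\log n)$. For 0-1 flows and matroid intersection, it reduces each nominal problem to the cost of one shortest path computation.

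Theorem 1 holds for every 0-1 feasible set, but a faster algorithm also needs an efficient way to find the pivots. We have no such method for nonbipartite matching, and we obtain no improvement for shortest paths with nonnegative costs in general graphs.
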